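# Cyclic submonotonicity and the integration of unbounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis, Georgiev and Penot proved that a maximal cyclically submonotone operator with nonempty values on an open subset $U$ of a Banach space is the Clarke subdifferential of a locally Lipschitz function. We extend this theorem to unbounded operators whose domains may have empty interior. Let $C$ be a relatively closed, locally convex subset of $U$. We show that an operator is cyclically submonotone and maximal directionally strictly submonotone on $C$ if, and only if, it is the subdifferential of a lower semicontinuous, directionally approximately convex function whose domain is dense in $C$. We also determine exactly which maximal cyclically submonotone operators on $C$ are such subdifferentials. In finite dimensions all of them are. On a nonseparable Hilbert space we construct one which is not the subdifferential of any lower semicontinuous function.

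**Key words** Integration, subdifferential, submonotone operator, approximately convex function.

**AMS Subject Classification** *Primary* 49J52; 47H05; *Secondary* 26B25.

## 1 Introduction

This paper is concerned with recognizing, among multivalued operators, the subdifferentials of nonconvex functions that may take the value $+\infty$. The model is the theorem of Rockafellar [13]: on any Banach space, the maximal cyclically monotone operators are the subdifferentials of proper lower semicontinuous (lsc) convex functions. Building on work of Spingarn [15], Janin [10] and Georgiev [8], Daniilidis, Georgiev and Penot [5] found a nonconvex counterpart. Their Theorem C states that, *if $U$ is an open subset of the domain of $T$*, then $T$ is maximal cyclically submonotone on $U$ exactly when it is the Clarke subdifferential there of a locally Lipschitz subsmooth function. The assumption on the domain forces $T$ to be locally bounded. It thus excludes constraints and densely defined energies, both of which are allowed in [13].

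The later integration theorems of Daniilidis and Georgiev [4] are also restricted to locally bounded operators, as is the finite dimensional description of Clarke subdifferentials in [1]. (A quasi-convex version of Rockafellar's theorem is the subject of [7].) On the side of functions, however, the lsc theory is well developed. Approximately convex functions were introduced by Ngai, Luc and Théra [11]. They were characterized by the submonotonicity of their subdifferentials in [3] in the Lipschitz case, and in [6], [12] in the lsc case; a maximality theorem is also proved in [6]. Large classes of lsc functions are known to be determined by their subdifferentials, see [11], [17], [9]. These results all start from a given function. To our knowledge, the converse problem of producing the function from an unbounded submonotone operator has not been solved.

We address this problem in an arbitrary Banach space, keeping the definition of cyclic submonotonicity of [5]. The condition $p\in\operatorname{dom}T$ is replaced by the following one: there are $z_k\to p$ and $z_k^*\in T(z_k)$ with $\liminf_k\langle z_k^*,p-z_k\rangle\ge0$. No bound on $\|z_k^*\|$ is required. We call the set of such points the *extended domain* of $T$. If $C$ is a nonempty, relatively closed, locally convex subset of $U$, we prove that

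- a maximal cyclically submonotone operator on $C$ is the subdifferential of an lsc subsmooth function with domain dense in $C$ if, and only if, its extended domain is $C$;

- these subdifferentials are also exactly the cyclically submonotone operators which are maximal directionally strictly submonotone on $C$;

- the condition on the extended domain is automatic in finite dimensions, but cannot be omitted in general, even when $C=U$ is a (nonseparable) Hilbert space.

As $C$ varies, the functions obtained include all proper lsc approximately convex functions, in particular the convex ones, and all the functions of [5].

The proof in [5] integrates $T$ along segments contained in its domain; for monotone maps see also [14]. In our setting the domain is not known to contain any segment. We use instead chains of points of the graph that lie near a segment. Such chains are classical when a convex function is given in advance [16]. Here they are produced from the operator alone, by a bisection which at each stage nearly halves the gap between the upper and the lower Riemann sum.

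**Notation** $X$ is a real Banach space with unit sphere $S_X$, and $U\subseteq X$ is nonempty and open. We write $B_\delta(x)$ for an open ball, $B_\delta(K)$ for the open $\delta$-neighborhood of a set, and $u(x,y)=(y-x)/\|y-x\|$ for $x\ne y$. Operators are identified with their graphs.

Throughout, $C$ is a nonempty subset of $U$ which is closed in $U$ and *locally convex*. This means that each point of $C$ is the center of an open ball $B\subseteq U$ with $C\cap B$ convex. Any open ball $B\subseteq U$ with $C\cap B$ convex is called a *convexity ball*. An *operator on $C$* is an operator $T:X\rightrightarrows X^*$ with $\operatorname{dom}T\subseteq C$. Finally, $\mathcal F(C)$ is the set of lsc functions $f:U\to\mathbb R\cup\{+\infty\}$ whose domain is a dense subset of $C$.

## 2 Preliminaries

For $a\in U$, $e\in S_X$ and $\delta>0$ with $B_\delta(a)\subseteq U$, let $\Gamma(a,e,\delta)$ be the set of pairs $(x,y)$ of distinct points of $B_\delta(a)$ such that
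$$\|u(x,y)-e\|<\delta\quad\text{or}\quad\|u(x,y)+e\|<\delta .$$
This set is open and symmetric. If it contains $(x,y)$, it contains every pair of distinct points of $[x,y]$. We shall use the following consequence of local convexity.

**(F)** *If $a$ is a non-isolated point of $C$, there is $e\in S_X$ such that, for every dense subset $D$ of $C$ and every $\delta$, some $w\in D$ satisfies $(a,w)\in\Gamma(a,e,\delta)$.*

Indeed, take $e=u(a,b)$ with $[a,b]\subseteq C$. The open set $\{w:(a,w)\in\Gamma(a,e,\delta)\}$ then meets $C$.

**Submonotone operators** An operator $T$ is *directionally strictly submonotone* (*ds-submonotone*) on $U$ if for all $a\in U$, $e\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that
$$\langle y^*-x^*,y-x\rangle\ge-\varepsilon\|y-x\| \tag{1}$$
whenever $(x,x^*),(y,y^*)\in T$ and $(x,y)\in\Gamma(a,e,\delta)$. It is *s-submonotone* if this holds with $B_\delta(a)\times B_\delta(a)$ in place of $\Gamma(a,e,\delta)$, and *submonotone* if it holds with $\{a\}\times B_\delta(a)$.

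**Definition 1** ([5, Definitions 5 and 6]) *Let $P=[w_1,\dots,w_m]$, $w_m=w_1$, be a closed polygonal path. A $\delta$-subdivision of $P$ is a sequence $x_1,\dots,x_n=x_1$ in $B_\delta(P)$, with $0<\|x_{i+1}-x_i\|<\delta$, for which there are indices $1=k_1<\dots<k_m=n$ such that*
$$\|u(x_i,x_{i+1})-u(w_j,w_{j+1})\|<\delta\qquad(k_j\le i<k_{j+1}).$$
*An operator $T$ is cyclically submonotone on $U$ if for every such path $P\subseteq U$ and every $\varepsilon>0$ there is $\delta>0$ such that*
$$\sum_{i=1}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon\sum_{i=1}^{n-1}\|x_{i+1}-x_i\| \tag{2}$$
*for all $\delta$-subdivisions of $P$ in $U$ and all $x_i^*\in T(x_i)$.*

Cyclic submonotonicity implies ds-submonotonicity, as one sees by applying (2) to two-point cycles and a path $[a,a+\lambda e,a]$ ([5, Proposition 7]).

An operator on $C$ is *maximal cyclically submonotone on $C$* (resp. *maximal ds-submonotone on $C$*) if it has the property in question on $U$ and no strictly larger operator on $C$ has it. For $C=U$ these are the notions of [5].

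**Subsmooth functions** We use the directional form of approximate convexity, compare [11], [3], [12].

**Definition 2** *A function $f\in\mathcal F(C)$ is subsmooth, or directionally approximately convex, if for all $a\in U$, $e\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that*
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)\|y-x\| \tag{3}$$
*for all $(x,y)\in\Gamma(a,e,\delta)$ and $t\in(0,1)$.*

Theorem A below shows that for locally Lipschitz functions this agrees with the terminology of [5]. A proper lsc function on $U$ is *approximately convex* if the same condition holds with $B_\delta(a)\times B_\delta(a)$ in place of $\Gamma(a,e,\delta)$. In that case $\operatorname{dom}f\cap B_\delta(a)$ is convex. Hence the closure $C$ of $\operatorname{dom}f$ in $U$ is automatically locally convex, and $f$ is a subsmooth member of $\mathcal F(C)$.

**Subdifferentials** For a proper lsc function $f$ on $U$ and $x\in\operatorname{dom}f$, put
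$$df(x;v)=\liminf_{t\downarrow0,\ v'\to v}\frac{f(x+tv')-f(x)}t,$$
$$f^\uparrow(x;v)=\sup_{\eta>0}\ \limsup_{\substack{x'\to x,\ f(x')\to f(x)\\ t\downarrow0}}\ \inf_{v'\in B_\eta(v)}\frac{f(x'+tv')-f(x')}t .$$
The Hadamard subdifferential $\partial^Hf(x)$ and the Clarke subdifferential $\partial f(x)$ consist of the $x^*\in X^*$ majorized by $df(x;\cdot)$ and by $f^\uparrow(x;\cdot)$, respectively. Both are empty off $\operatorname{dom}f$. If $\partial^F$ denotes the Fréchet subdifferential, then $\partial^Ff\subseteq\partial^Hf\subseteq\partial f$.

We use two standard facts [2, Section 2.9]. First, $\partial(f-x^*)=\partial f-x^*$ for $x^*\in X^*$. Second, $0\in\partial f(z)+\partial\psi(z)$ whenever $\psi$ is convex and Lipschitz and $z\in\operatorname{dom}f$ is a local minimizer of $f+\psi$.

Part (ii) of the next lemma is a form of Zagrodny's mean value theorem [18]. We include the proof because the rates are needed.

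**Lemma 3** *Let $f$ be proper and lsc on $U$, and let $x\in\operatorname{dom}f$.*

*(i) There are $z_k\in\operatorname{dom}\partial f$ with $z_k\to x$ and $f(z_k)\to f(x)$.*

*(ii) Suppose that $y\ne x$, $[x,y]\subseteq U$, $\alpha\in\mathbb R$ and $f(x)+\alpha\|y-x\|<f(y)$. Then there are $(z_k,z_k^*)\in\partial f$ and $c_k\in[x,y]$ such that*
$$c_k\to c\in[x,y),\quad \|z_k-c_k\|=o(1/k),\quad\|z_k^*\|=O(k),\quad\liminf_k\langle z_k^*,u(x,y)\rangle\ge\alpha .$$

**Proof** For (i) take $Q=\{x\}$, $c=x$ and $\psi=0$. For (ii) take $Q=[x,y]$ and $e=u(x,y)$. Choose $e^*$ with $\langle e^*,e\rangle=1$, and $\alpha'>\alpha$ still satisfying the hypothesis. Let $c$ minimize $f-\alpha'e^*$ on $Q$, so that $c\neq y$, and put $\psi=-\alpha'e^*+(\alpha'-\alpha)\|\cdot-c\|$. In both cases $c$ is the unique minimizer of $f+\psi$ on $Q$.

Let $d_Q$ be the distance to $Q$. By compactness, $f+\psi$ is bounded below on some set $V=\{d_Q\le\rho\}\subseteq U$ with $\rho>0$. Ekeland's principle gives $z_k\in V$ which minimizes $f+\psi+kd_Q+k^{-1}\|\cdot-z_k\|$ on $V$ and satisfies
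$$(f+\psi)(z_k)+kd_Q(z_k)\le(f+\psi)(c).$$
Thus $d_Q(z_k)\to0$. Compactness and lower semicontinuity give $z_k\to c$, and then $f(z_k)\to f(c)$ and $kd_Q(z_k)\to0$. For large $k$ the point $z_k$ is interior to $V$. So there are $z_k^*\in\partial f(z_k)$, $v_k^*\in\partial\psi(z_k)$ and $u_k^*\in\partial d_Q(z_k)$ with $\|z_k^*+v_k^*+ku_k^*\|\le1/k$. This proves (i) and the bound on $\|z_k^*\|$.

In case (ii), let $c_k$ be a nearest point of $Q$ to $z_k$. For large $k$ we have $c_k\ne y$, so $d_Q(z_k+se)\le d_Q(z_k)$ for small $s>0$. Hence $\langle u_k^*,e\rangle\le0$. Since $\langle v_k^*,e\rangle\le-\alpha$, we get $\langle z_k^*,e\rangle\ge\alpha-1/k$. $\square$

## 3 Integration along chains

**Definition 4** *The extended domain $\operatorname{edom}T$ of an operator $T$ on $C$ is the set of $p\in C$ for which there are $(z_k,z_k^*)\in T$ with*
$$z_k\to p,\qquad\liminf_k\langle z_k^*,p-z_k\rangle\ge0. \tag{4}$$

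The extended domain lies between $\operatorname{dom}T$ and its closure.

**Lemma 5** *If $T$ is maximal ds-submonotone on $C$, then $\operatorname{edom}T=C$.*

**Proof** Suppose that $p\in C\setminus\operatorname{edom}T$. Then there is $\eta>0$ such that $\langle z^*,z-p\rangle>\eta$ for all $(z,z^*)\in T$ with $z\in B_\eta(p)$. Hence the strictly larger operator $T\cup\{(p,0)\}$ satisfies the definition of ds-submonotonicity at $a=p$. It does so at every other $a$, because small balls about $a$ miss $p$. This contradicts maximality. $\square$

**Definition 6** *A potential of an operator $T$ on $C$ is a function $\varphi:\operatorname{dom}T\to\mathbb R$ with the following property. For all $a\in U$, $e\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that*
$$\varphi(y)\ge\varphi(x)+\langle x^*,y-x\rangle-\varepsilon\|y-x\| \tag{5}$$
*whenever $(x,x^*)\in T$, $y\in\operatorname{dom}T$ and $(x,y)\in\Gamma(a,e,\delta)$.*

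**Lemma 7** *Let $\varphi$ be a potential of $T$, let $K\subseteq U$ be compact, $E\subseteq S_X$ finite and $\varepsilon>0$. There is $\delta>0$ such that (5) holds for all $(x,x^*)\in T$ and $y\in\operatorname{dom}T$ with $x\in B_\delta(K)$, $0<\|y-x\|<\delta$ and $u(x,y)\in B_\delta(E)$. In particular, $T$ is cyclically submonotone on $U$.*

**Proof** For $a\in K$ let $\delta_a$ serve in Definition 6 for all $e\in E$. Cover $K$ by finitely many balls $B_{\delta_a/3}(a)$, and let $\delta$ be the least of their radii. This gives the first assertion. Summing (5) over a $\delta$-subdivision gives (2). $\square$

The converse is the central step of the paper. It involves no maximality.

**Theorem 8** *Let $T$ be an operator on $C$ which is cyclically submonotone on $U$ and satisfies $\operatorname{edom}T=C$. Then $T$ has a potential. The difference of two potentials is constant on $\operatorname{dom}T\cap B$ for every convexity ball $B$.*

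**Proof** Call distinct points $x,y\in\operatorname{dom}T$ *linked* if they lie in a common convexity ball. For linked $x,y$ and $0<\delta\le1/2$, a *$\delta$-chain from $x$ to $y$* is a finite sequence $\mathbf z=(z_i,z_i^*)_{i=0}^n$ in $T$ with $z_0=x$, $z_n=y$ and
$$z_i\in B_\delta([x,y]),\qquad0<\|z_{i+1}-z_i\|<\delta,\qquad\|u(z_i,z_{i+1})-u(x,y)\|<\delta .$$
For any finite sequence in $T$ put
$$F(\mathbf z)=\sum_{i<n}\langle z_i^*,z_{i+1}-z_i\rangle,\qquad \Delta(\mathbf z)=\sum_{i<n}\langle z_{i+1}^*-z_i^*,z_{i+1}-z_i\rangle,$$
and let $L(\mathbf z)=\sum_{i<n}\|z_{i+1}-z_i\|$. If $\bar{\mathbf z}$ is the reversed sequence, then
$$F(\mathbf z)+F(\bar{\mathbf z})=-\Delta(\mathbf z). \tag{6}$$
Applying a norming functional of $y-x$ to the steps of a $\delta$-chain gives
$$L(\mathbf z)\le\|y-x\|/(1-\delta). \tag{7}$$
Let $I_\delta(x,y)$ be the supremum of $F$ over the $\delta$-chains from $x$ to $y$. It does not increase as $\delta$ decreases.

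*Step 1: $\delta$-chains exist, and $I_\delta(x,y)+I_\delta(y,x)\ge0$.*

Let $B$ be a convexity ball containing $x$ and $y$. Consider $(v,v^*),(w,w^*)\in T$ with $v,w\in B$. The midpoint $p=(v+w)/2$ belongs to $C\cap B$, hence to $\operatorname{edom}T$. For any $(z,z^*)$,
$$\langle z^*-v^*,z-v\rangle+\langle w^*-z^*,w-z\rangle=-2\langle z^*,p-z\rangle+\langle v^*,v-z\rangle+\langle w^*,w-z\rangle .$$
Along a sequence satisfying (4), the upper limit of the right side is at most $\frac12\langle w^*-v^*,w-v\rangle$. Therefore, in any finite sequence in $T$ with points in $B$, we can insert elements of $T$ arbitrarily near all the midpoints so that the new value of $\Delta$ is at most half the old one plus an arbitrarily small error.

Fix $x^*\in T(x)$ and $y^*\in T(y)$. By induction on $m$, for every $\eta>0$ there is a sequence $\mathbf z=(z_i,z_i^*)_{i=0}^{2^m}$ in $T$ from $(x,x^*)$ to $(y,y^*)$, with points in $B$, such that
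$$\|z_i-x-i2^{-m}(y-x)\|<\eta,\qquad\Delta(\mathbf z)\le2^{-m}\langle y^*-x^*,y-x\rangle+\eta .$$
Take $m$ large and then $\eta$ small. Both $\mathbf z$ and $\bar{\mathbf z}$ are then $\delta$-chains, and the claim follows from (6).

*Step 2: The limit $I(x,y)=\lim_{\delta\downarrow0}I_\delta(x,y)$ is finite, and there is $\varphi:\operatorname{dom}T\to\mathbb R$ with*
$$\varphi(y)-\varphi(x)=I(x,y)\quad\text{for all linked }x,y. \tag{8}$$

Let $P=[w_1,\dots,w_m]$ be a closed path whose consecutive vertices are linked. Choose a $\delta$-chain along each side. Their concatenation is a $\delta$-subdivision of $P$; at each vertex we use the functional of the outgoing chain. Given $\varepsilon>0$, relations (2) and (7) yield, for all small $\delta$,
$$\sum_jI_\delta(w_j,w_{j+1})\le2\varepsilon\sum_j\|w_{j+1}-w_j\| .$$
Apply this first to $[x,y,x]$. Together with Step 1, it shows that $I(x,y)$ is finite and that $I(y,x)=-I(x,y)$. For general $P$ it gives $\sum_jI(w_j,w_{j+1})\le0$, and reversing $P$ gives equality.

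Now consider the equivalence relation on $\operatorname{dom}T$ generated by linked pairs. Fix a base point in each class, and define $\varphi(x)$ as the sum of $I$ along any sequence of links from the base point to $x$. This is well defined and satisfies (8).

*Step 3: $\varphi$ is a potential.*

Let $a\in U$, $e\in S_X$ and $\varepsilon>0$. If $a\notin C$ there is nothing to prove. Otherwise fix a path $P=[a,a+\lambda e,a]\subseteq U$ with $\lambda>0$. Take $\delta$ as in Definition 1, so small that $B_\delta(a)$ is a convexity ball.

Let $(x,x^*)\in T$, $y\in\operatorname{dom}T$ and $(x,y)\in\Gamma(a,e,\delta/2)$. Let $\mathbf z$ be an $\eta$-chain from $y$ to $x$, with $\eta<\delta/2$. The single step from $x$ to $y$ and the chain $\mathbf z$, taken in one order or the other, form a $\delta$-subdivision of $P$. Hence
$$\langle x^*,y-x\rangle+F(\mathbf z)\le\varepsilon\big(\|y-x\|+L(\mathbf z)\big).$$
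Take the supremum over $\mathbf z$ and let $\eta\downarrow0$. By (7) and (8) we obtain (5), with $2\varepsilon$ in place of $\varepsilon$.

*Step 4: Uniqueness.*

Let $\varphi'$ be any potential and let $x,y$ be linked. Lemma 7 gives $F(\mathbf z)\le\varphi'(y)-\varphi'(x)+\varepsilon L(\mathbf z)$ for all $\delta$-chains from $x$ to $y$, once $\delta$ is small. Hence $I(x,y)\le\varphi'(y)-\varphi'(x)$. Exchanging $x$ and $y$ shows that $\varphi'$ satisfies (8). $\square$

## 4 Lower semicontinuous subsmooth functions

In this section we show that potentials and subsmooth functions correspond to each other.

**Proposition 9** *Let $f\in\mathcal F(C)$ be subsmooth. Then the restriction of $f$ to $\operatorname{dom}\partial f$ is a potential of $\partial f$. Moreover, for $x\in\operatorname{dom}f$,*
$$\partial f(x)=\partial^Hf(x)=\{x^*:\langle x^*,v\rangle\le df(x;v)\ \text{for all }v\ne0\}. \tag{9}$$

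**Proof** Let (3) hold on $\Gamma=\Gamma(a,e,\delta)$. Let $(x,y)\in\Gamma$, $y\in\operatorname{dom}f$ and $x^*\in\partial f(x)$. For $x'\in\operatorname{dom}f$ near $x$ we have $(x',y)\in\Gamma$, so
$$t^{-1}\big(f(x'+t(y-x'))-f(x')\big)\le f(y)-f(x')+\varepsilon\|y-x'\| .$$
Taking $v'=y-x'$ in the definition of $f^\uparrow$, we get
$$\langle x^*,y-x\rangle\le f^\uparrow(x;y-x)\le f(y)-f(x)+\varepsilon\|y-x\|. \tag{10}$$
This proves the first assertion. With $a=x$ and $e=v/\|v\|$, it also shows that $\partial f(x)$ is contained in the last set in (9).

Let now $x^*$ belong to that set. Since $\partial^Hf\subseteq\partial f$, it remains to prove that $df(x;0)\ge0$. If this fails, there are $\kappa>0$, $t_k\downarrow0$ and $v_k\to0$ such that $y_k=x+t_kv_k$ satisfies $f(y_k)\le f(x)-\kappa t_k$. In particular $x$ is not isolated in $C$. By (F) there is $w\in\operatorname{dom}f$, $w\ne x$, such that (3) holds with $\varepsilon=1$ for the pairs $(y_k,w)$, $k$ large. Fix $s>0$ and put
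$$q_k=y_k+st_k(w-y_k)=x+t_k\big(v_k+s(w-y_k)\big).$$
For large $k$, (3) gives
$$f(q_k)-f(x)\le-(1-st_k)\kappa t_k+st_k\big(f(w)-f(x)+\|w-y_k\|\big).$$
Consequently
$$s\langle x^*,w-x\rangle\le df(x;s(w-x))\le-\kappa+s\big(f(w)-f(x)+\|w-x\|\big),$$
which is false for small $s$. $\square$

**Proposition 10** *Let $T$ be an operator on $C$ with $\operatorname{edom}T=C$, and let $\varphi$ be a potential of $T$. Define*
$$f(z)=\sup_{r>0}\ \inf\{\varphi(x):x\in\operatorname{dom}T\cap B_r(z)\}\qquad(z\in U).$$
*Then $f$ is a subsmooth member of $\mathcal F(C)$, it extends $\varphi$, and $T\subseteq\partial f$.*

**Proof** The function $f:U\to[-\infty,+\infty]$ is lsc. It equals $+\infty$ off $C$ and is at most $\varphi$ on $\operatorname{dom}T$, which is dense in $C$. Isolated points of $C$ belong to $\operatorname{dom}T$, and $f=\varphi$ at such points.

Let (5) hold on $\Gamma=\Gamma(a,e,\delta)$, where $B_\delta(a)$ is a convexity ball. Since $\Gamma$ is open,
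$$f(y)\ge\varphi(z)+\langle z^*,y-z\rangle-\varepsilon\|y-z\|\qquad\text{if }(z,z^*)\in T,\ (z,y)\in\Gamma. \tag{11}$$
Taking $y=a$ and using (F), we see that $f>-\infty$ at the non-isolated points of $C$ as well. Thus $f\in\mathcal F(C)$.

Let $(x,y)\in\Gamma$ with $x,y\in\operatorname{dom}f$, and let $p=(1-t)x+ty$ with $0<t<1$. Then $p\in C$, so there is a sequence satisfying (4). For large $k$, both $(z_k,x)$ and $(z_k,y)$ lie in $\Gamma$. Two applications of (11) give
$$(1-t)f(x)+tf(y)\ge\varphi(z_k)+\langle z_k^*,p-z_k\rangle-\varepsilon\big((1-t)\|x-z_k\|+t\|y-z_k\|\big).$$
Passing to the lower limit, we obtain (3) with $2\varepsilon$ in place of $\varepsilon$. So $f$ is subsmooth.

Next let $x\in\operatorname{dom}T$ be non-isolated in $C$. By (F) there is $w\in\operatorname{dom}T$ such that $(x,w)$ belongs to a set $\Gamma$ as above. By (11) and (3), as $t\downarrow0$,
$$\varphi(x)-O(t)\le f(x+t(w-x))\le(1-t)f(x)+t\varphi(w)+O(t).$$
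Hence $f(x)=\varphi(x)$.

Finally, for $(x,x^*)\in T$, relation (11) with $a=z=x$ now gives $\langle x^*,v\rangle\le df(x;v)$ for all $v\ne0$. By (9), $x^*\in\partial f(x)$. $\square$

The last lemma of this section will give maximality.

**Lemma 11** *Let $f$ be proper and lsc on $U$. Let $[x,y]\subseteq U$ with $x\ne y$, and let $x^*\in X^*$ and $\varepsilon>0$. Suppose that $\langle z^*-x^*,z-x\rangle\ge-\varepsilon\|z-x\|$ for all $(z,z^*)\in\partial f$ with $z$ in some open set containing $(x,y]$. Then*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\varepsilon\|y-x\| .$$

**Proof** We may assume that $x^*=0$. If the conclusion fails, then $f(y)+\alpha\|x-y\|<f(x)$ for some $\alpha>\varepsilon$. Apply Lemma 3(ii) to the segment from $y$ to $x$. Since $\langle z_k^*,c_k-z_k\rangle\to0$, we get
$$\liminf_k\langle z_k^*,x-z_k\rangle\ge\alpha\|x-c\|,\qquad z_k\to c\in(x,y].$$
This contradicts the hypothesis. $\square$

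## 5 Main results

Recall that $C$ is nonempty, closed in $U$ and locally convex. The first three theorems extend the theorems with the same letters in [5]. Theorems A and B are close to known results on approximately convex functions ([6], [11], [12], [17]), and we prove them in the directional and cyclic form needed here. The principal results are Theorems C and D.

**THEOREM A** *For $f\in\mathcal F(C)$ the following are equivalent:*

*(i) $f$ is subsmooth;*

*(ii) $\partial f$ is ds-submonotone on $U$;*

*(iii) $\partial f$ is cyclically submonotone on $U$ and maximal ds-submonotone on $C$.*

**THEOREM B** *Let $C$ be connected and let $f\in\mathcal F(C)$ be subsmooth. If $g$ is a proper lsc function on $U$ with $\partial g=\partial f$, then $g=f+c$ for some $c\in\mathbb R$.*

**THEOREM C** *For an operator $T$ on $C$ the following are equivalent:*

*(i) $T=\partial f$ for some subsmooth $f\in\mathcal F(C)$;*

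*(ii) $T$ is cyclically submonotone on $U$ and maximal ds-submonotone on $C$;*

*(iii) $T$ is maximal cyclically submonotone on $C$ and $\operatorname{edom}T=C$.*

*In this case $T=\partial^Hf$, and $f$ is unique up to a constant if $C$ is connected. If $T$ is also submonotone, then $T=\partial^Ff$. The function $f$ is approximately convex if, and only if, $T$ is s-submonotone.*

**THEOREM D** *(i) If $X$ is finite dimensional, the maximal cyclically submonotone operators on $C$ are exactly the subdifferentials of the subsmooth members of $\mathcal F(C)$.*

*(ii) On a Hilbert space $X$ whose orthonormal bases have the cardinality of the continuum, there is a maximal cyclically submonotone operator on $X$ which is not the Clarke subdifferential of any proper lsc function.*

**Proof of Theorem A** The implication (iii)$\Rightarrow$(ii) is trivial.

(i)$\Rightarrow$(iii). By Proposition 9 and Lemma 7, $\partial f$ is cyclically submonotone, hence ds-submonotone. Suppose that $x\in C$ and that $\partial f\cup\{(x,x^*)\}$ is ds-submonotone. By Lemma 11, for all $e$ and $\varepsilon$ there is $\delta$ such that
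$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\varepsilon\|y-x\|\qquad\text{whenever }(x,y)\in\Gamma(x,e,\delta).$$
If $x$ is not isolated in $C$, this inequality and (F) show that $f(x)<\infty$. If $x$ is isolated, then $x\in\operatorname{dom}f$ by density. The inequality also gives $\langle x^*,v\rangle\le df(x;v)$ for $v\neq0$. So $x^*\in\partial f(x)$ by (9).

(ii)$\Rightarrow$(i). Let (1) hold for $\partial f$ on $\Gamma=\Gamma(a,e,\delta)$. Take $(x,y)\in\Gamma$ with $x,y\in\operatorname{dom}f$, a point $p=(1-t)x+ty$ with $0<t<1$, and a real number $r<f(p)$. Put
$$d=\|y-x\|,\qquad\alpha=\frac{r-f(x)}{td},\qquad\beta=\frac{r-f(y)}{(1-t)d}.$$
Apply Lemma 3(ii) from $x$ to $p$ with $\alpha$, and from $y$ to $p$ with $\beta$. We obtain $(z_k,z_k^*)$ and $c_k\to c\in[x,p)$ in the first case, and $(w_k,w_k^*)$ and $c_k'\to c'\in(p,y]$ in the second. For large $k$ we have $(z_k,w_k)\in\Gamma$, and the rates in the lemma give
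$$\varepsilon\|w_k-z_k\|\ge\langle z_k^*-w_k^*,w_k-z_k\rangle=\|c_k'-c_k\|\,\langle z_k^*-w_k^*,u(x,y)\rangle+o(1).$$
Hence $\alpha+\beta\le\varepsilon$, that is, $r\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)d$. Letting $r\uparrow f(p)$ gives (3). $\square$

**Proof of Theorem B** Put $T=\partial f=\partial g$. By Lemma 3(i), the sets $\operatorname{dom}f$, $\operatorname{dom}T$ and $\operatorname{dom}g$ have the same closure in $U$. So $g\in\mathcal F(C)$, and $g$ is subsmooth by Theorem A. By Theorem A and Lemma 5, the operator $T$ satisfies the hypotheses of Theorem 8. By Proposition 9, both $f$ and $g$ restrict to potentials of $T$.

Thus, for each convexity ball $B$ meeting $C$, we have $g=f+c_B$ on $\operatorname{dom}T\cap B$ for some constant $c_B$. By Lemma 3(i) and lower semicontinuity, this equality extends to $B$. Two such balls with a common point in $C$ have a common point in $\operatorname{dom}T$, so their constants agree. Since $C$ is connected, all the constants are equal. Off $C$ both functions are $+\infty$. $\square$

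**Proof of Theorem C** The implication (i)$\Rightarrow$(ii) is contained in Theorem A. The implication (ii)$\Rightarrow$(iii) follows from Lemma 5, because every cyclically submonotone extension of $T$ is ds-submonotone.

Assume (iii). By Theorem 8 and Proposition 10, $T\subseteq\partial f$ for some subsmooth $f\in\mathcal F(C)$. By Theorem A, $\partial f$ is a cyclically submonotone operator on $C$. Maximality gives $T=\partial f$.

The equality $T=\partial^Hf$ is (9), and uniqueness is Theorem B. If $T$ is submonotone, Lemma 11 gives $T\subseteq\partial^Ff$, and so equality holds. For the last assertion, note that the proofs of (10) and of (ii)$\Rightarrow$(i) in Theorem A remain valid when $\Gamma$ is the set of all pairs of distinct points of a ball. The latter then derives (3) on the ball from (1). Conversely, adding (10) for $(x,y)$ and for $(y,x)$ gives (1) with $2\varepsilon$. $\square$

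**Remark** Theorem C of [5] is the case $C=U=\operatorname{dom}T$, in which $\operatorname{edom}T=C$ holds trivially. Indeed, $T$ is then locally bounded by [8, Theorem 2.4]. If $\partial f$ is bounded by $M$ on an open ball meeting $\operatorname{dom}f$, Lemma 3(ii) shows that $f$ is finite and $M$-Lipschitz there.

**Proof of Theorem D (i)** By Theorem C it suffices to show that $\operatorname{edom}T=C$ whenever $T$ is maximal cyclically submonotone on $C$.

First, $\operatorname{dom}T$ is dense in $C$. Otherwise we could add to $T$ a pair $(p,0)$ with $p\in C$ at positive distance from $\operatorname{dom}T$: for small $\delta$, no $\delta$-subdivision in the enlarged domain passes through $p$.

Let $p\in C$. Since $S_X$ is compact, there is a convexity ball $B$ centered at $p$ on which (1) holds for all pairs, with $\varepsilon=1$. The convex set $K=C\cap B$ has the same affine hull as its dense subset $\operatorname{dom}T\cap B$. Choose a simplex $S\subseteq K$ spanning this hull, with vertices $w_j\in\operatorname{dom}T\cap B$, and fix $w_j^*\in T(w_j)$. For $(z,z^*)\in T$ with $z\in B$,
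$$\langle z^*,w_j-z\rangle\le\langle w_j^*,w_j-z\rangle+\|w_j-z\|\le M,$$
where $M$ is independent of $j$, $z$ and $z^*$. Hence $\langle z^*,q-z\rangle\le M$ for all $q\in S$.

For $0<s<1$, the set $(1-s)p+sS\subseteq K$ has interior points relative to the affine hull of $K$. It therefore contains a point $z=(1-s)p+sq$ of $\operatorname{dom}T$. For $z^*\in T(z)$,
$$\langle z^*,p-z\rangle=-\frac s{1-s}\langle z^*,q-z\rangle\ge-\frac{sM}{1-s}.$$
Letting $s\downarrow0$ gives (4). $\square$

Part (ii) is proved in the next section.

## 6 Examples

**Example 12** Let $g$ be a proper lsc convex function on $X$ whose domain meets $U$, and let $h$ be locally Lipschitz and subsmooth on $U$. Then $g+h$ is subsmooth, with $C=U\cap\overline{\operatorname{dom}g}$. One may take for $g$ the indicator function of a closed convex set, with or without interior. One may also take $U=X=L^2(0,1)$, with $g(x)=\int_0^1|x'|^2$ on $H_0^1(0,1)$ and $g=+\infty$ elsewhere. Then $\partial(g+h)$ is maximal cyclically submonotone on $X$ in the original sense of [5], although its domain has empty interior.

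**Example 13** Local convexity of $C$ cannot be dropped from the uniqueness statement. In $X=L^2(0,1)$ consider the compact arc $K=\{\mathbf 1_{[0,t]}:0\le t\le1\}$. Its normalized chords tend weakly to $0$ as their lengths tend to $0$. So, for given $a$ and $e$ and small $\delta$, no pair of points of $K$ lies in $\Gamma(a,e,\delta)$. Let $f$ be any Lipschitz function on $K$, extended by $+\infty$. The condition in Definition 2 holds vacuously. For $x\in K$ we have $df(x;0)=0$ and $df(x;v)=+\infty$ for $v\ne0$. Hence all these functions have the same subdifferential, namely $K\times X^*$.

We now construct the operator of Theorem D (ii). Each pair outside its graph will be prevented from entering it by a sequence of small cycles. The triangles used at different stages have sides in nearly orthogonal directions, so that a given polygonal path detects only finitely many stages.

**Proof of Theorem D (ii)** Let $X=\ell^2(\Lambda)$, identified with its dual, where $\Lambda$ has the cardinality $\mathfrak c$ of the continuum. Denote the unit vectors by $e_\lambda$. Fix weights $w_\lambda\in\{1,2,\dots\}$, each value being taken $\mathfrak c$ times. The function
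$$N(x)=\sum_\lambda w_\lambda|x_\lambda|\in[0,+\infty]$$
is lsc. Enumerate $X\times X$ as $(z_\alpha,\zeta_\alpha)_{\alpha<\mathfrak c}$, where $\mathfrak c$ is regarded as an initial ordinal.

*Step 1: Construction.*

At stage $\alpha$, call a coordinate *old* if it was selected at an earlier stage, or if it lies in the support of $z_\beta$ or $\zeta_\beta$ for some $\beta\le\alpha$. Let $X_\alpha$ be the space of vectors supported on the old coordinates, and $P_\alpha$ the orthogonal projection onto it. There are fewer than $\mathfrak c$ old coordinates, so we can select countably many distinct *new* ones with any prescribed weights.

Below, $a$ is the unit vector of a new coordinate of weight $1$. Each pair $(p_k,p_k^*)$ and $(q_k,q_k^*)$, $k\ge1$, has the form $(e_\lambda/w_\lambda,\,w_\lambda e_\lambda)$ for a new coordinate $\lambda$ of its own. Thus $N(p_k)=\langle p_k^*,p_k\rangle=1$, while $\|p_k\|$ can be made as small as we wish, and likewise for $q_k$.

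We shall define a countable set $D_\alpha\subseteq B_1(z_\alpha)\setminus X_\alpha$ and, for each $y\in D_\alpha$, a vector $y^*$ and a number $\varphi(y)$. Both $y$ and $y^*$ will be supported on the old and new coordinates. Write
$$\ell_y=\varphi(y)+\langle y^*,\cdot-y\rangle .$$
Some disjoint ordered pairs in $D_\alpha$ will be called *exceptional*. Each $y\in D_\alpha$ will have the following properties.

(P1) $N(y)<\infty$ and $\varphi(y)\ge1+\max\{N(P_\alpha y),N(y)/4\}$.

(P2) $|y^*_\lambda|\le w_\lambda$ for all $\lambda$; $\ \ell_y\le N$ on $B_1(y)$; and $\ell_y\le N/8$ on $B_1(y)\cap X_\alpha$.

(P3) $\ell_y(y')\le\varphi(y')-1$ for $y'\in D_\alpha\setminus\{y\}$, unless $(y,y')$ is exceptional.

Write $z=z_\alpha$ and call it the *center* of the stage. There are three types of stages. If none of them applies, put $D_\alpha=\emptyset$.

*Type 1: $N(z)=\infty$.* Let $r_k=10^{-k-1}$. Let $b_k$ be a finitely supported truncation of $z$ with $\|b_k-z\|\le r_k^2$, and put $R_k=2N(b_k)+2$. Since $N(z-b_k)=\infty$, there is a finitely supported $s_k\in X_\alpha$ with $|s_{k,\lambda}|\le w_\lambda/8$ for all $\lambda$ and $\langle s_k,z-b_k\rangle\ge R_k+1$. Choose $p_k$ with $R_k\|p_k\|\le r_k^2$. Let $D_\alpha=\{y_k:k\ge1\}$, where
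$$y_k=b_k+r_ka+R_kp_k,\qquad y_k^*=s_k+p_k^*,\qquad\varphi(y_k)=\langle y_k^*,y_k\rangle .$$
Then $\ell_{y_k}=\langle y_k^*,\cdot\rangle$, $\varphi(y_k)\ge N(b_k)+2$ and $N(y_k)\le3N(b_k)+3$. Also $\ell_{y_j}(y_k)\le N(b_k)/8$ for $j\ne k$. Properties (P1)–(P3) follow. Moreover,
$$y_k\to z,\qquad u(z,y_k)\to a,\qquad\langle y_k^*,z-y_k\rangle\ge1. \tag{12}$$

*Type 2: $N(z)<\infty$, $z$ belongs to no earlier $D_\beta$, and $z\ne z_\beta$ for all $\beta<\alpha$.* Put $s=v=0$ and $\gamma_k=2^{-k-2}$.

*Type 3: $z$ belongs to an earlier $D_\beta$, and $\zeta_\alpha$ differs from the vector $s=z^*$ assigned to $z$.* Then $N(z)<\infty$ by (P1). Put $\gamma_k=0$, and choose $v=\pm e_\lambda\in X_\alpha$ with $\langle\zeta_\alpha-s,v\rangle>0$.

For Types 2 and 3, put
$$R=N(z)+2,\qquad r_k=\frac{10^{-k-1}}{1+N(v)},\qquad H_k=2G-R-\gamma_k,$$
where the constant $G\ge R+1$ is fixed below, independently of $p_k$ and $q_k$. Choose $p_k,q_k$ with $G\|p_k\|+H_k\|q_k\|\le r_k^2$, and set
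$$n_k=q_k^*-\sum_{j\le k}p_j^*\quad\text{(Type 2)},\qquad n_k=q_k^*-p_k^*\quad\text{(Type 3)}.$$
Let $D_\alpha=\{x_k,y_k:k\ge1\}$, where
$$x_k=z+r_k(v+a)+Rp_k,\qquad\ell_{x_k}=\langle p_k^*,\cdot\rangle,$$
$$y_k=z+r_k(v+2a)+Gp_k+H_kq_k,\qquad\ell_{y_k}=\langle s,\cdot-z\rangle-2\|s\|+\langle n_k,\cdot\rangle .$$
The exceptional pairs are the $(x_k,y_k)$. These formulas mean that $x_k^*=p_k^*$, $y_k^*=s+n_k$ and
$$\varphi(x_k)=R,\qquad\varphi(y_k)=G-R-\gamma_k-2\|s\|+r_k\langle s,v\rangle .$$

We have $N(P_\alpha x_k)=N(P_\alpha y_k)\le N(z)+1$, $N(x_k)\le2N(z)+3$ and $N(y_k)\le N(z)+1+3G$. So (P1) holds for $x_k$, and we fix $G$ so large that it holds for every $y_k$. On $B_2(z)$ we have $\ell_{y_k}\le\langle n_k,\cdot\rangle$, and (P2) follows. Finally, $\ell_y(y')\le0$ for all non-exceptional pairs of distinct points of $D_\alpha$, which gives (P3).

Let $D=\bigcup_\alpha D_\alpha$ and $T=\{(y,y^*):y\in D\}$. The sets $D_\alpha$ are disjoint, and $z_\alpha$ can belong to $D_\beta$ only if $\beta<\alpha$.

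*Step 2: No proper extension of $T$ is cyclically submonotone.*

Let $(z,\zeta)=(z_\alpha,\zeta_\alpha)\notin T$. If $N(z)=\infty$, then (12) shows that $T\cup\{(z,\zeta)\}$ is not ds-submonotone.

Otherwise, either $z\notin D$ and $z$ is the center of a stage of Type 2, or stage $\alpha$ is of Type 3. For the points of that stage,
$$\langle\zeta,x_k-z\rangle+\langle x_k^*,y_k-x_k\rangle+\langle y_k^*,z-y_k\rangle=\langle\zeta-s,x_k-z\rangle+\gamma_k .$$
Divided by $r_k$, the right side tends to $+\infty$ for Type 2 and equals $\langle\zeta-s,v\rangle>0$ for Type 3. The cycles $z,x_k,y_k,z$ have length $O(r_k)$. For every $\delta$ they are eventually $\delta$-subdivisions of the path $[z,z+v+a,z+v+2a,z]$. So (2) fails for this path and some $\varepsilon>0$.

*Step 3: Two estimates.*

First,
$$\ell_y(y')\le\varphi(y')-1\quad\text{if }y,y'\in D,\ 0<\|y-y'\|<1\text{ and }(y,y')\text{ is not exceptional.} \tag{13}$$
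To see this, let $y\in D_\beta$ and $y'\in D_\alpha$. The case $\beta=\alpha$ is (P3). If $\beta<\alpha$, then $\ell_y(y')=\ell_y(P_\alpha y')\le N(P_\alpha y')$ by (P2). If $\beta>\alpha$, then $\ell_y(y')\le N(y')/8$ by (P2). In both cases (P1) concludes.

Next, for $z$ with $N(z)<\infty$, define a level $c=c(z)$. Put $c=\varphi(z)$ if $z\in D$, and otherwise
$$c=\tfrac12+\max\Big\{N(z)/4,\ \sup_{y\in D\cap B_1(z)}\ell_y(z)\Big\}.$$
By (P1) and (P2),
$$N(z)/4+\tfrac12\le c\le N(z)+\tfrac12. \tag{14}$$
We claim that, for all $y\in D\setminus\{z\}$ sufficiently near $z$,
$$\ell_y(z)\le c-\tfrac12,\qquad\varphi(y)\ge c+\tfrac38. \tag{15}$$
If $z\in D$, this follows from (13) applied to $(y,z)$ and $(z,y)$, because $z$ belongs to at most one exceptional pair. If $z\notin D$, the first inequality holds by definition. For the second, (P1) gives $\liminf_{y\to z}\varphi(y)\ge N(z)/4+1$, and (13) gives $\liminf_{y\to z}\varphi(y)\ge\ell_{y'}(z)+1$ for each $y'\in D\cap B_1(z)$. So this lower limit is at least $c+\frac12$.

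*Step 4: $T$ is cyclically submonotone on $X$.*

Fix a closed polygonal path $P$. The direction of an exceptional pair is within $1/4$ of the vector $a$ of its stage, and these vectors are orthonormal. Hence there is a finite set $A$ of stages of Types 2 and 3 such that, for $\delta<1/4$, every exceptional step of a $\delta$-subdivision of $P$ comes from a stage in $A$. We shall modify $\varphi$ on these stages.

Choose $\rho\in(0,1/4)$ so that the balls $B_\rho(z)$ about the distinct centers of stages in $A$ are disjoint. Require also, for each $\alpha\in A$ with center $z$, that (15) holds in $B_\rho(z)$, that $\|s\|\rho\le1/8$, and that $N\circ P_\alpha\ge N(z)-1/8$ on $B_\rho(z)$.

Then choose $k_0$ such that, for all stages in $A$ and all $k\ge k_0$, the points $x_k,y_k$ lie in $B_{\rho/2}(z)$ and the vectors $p_k,q_k$ are orthogonal to the vectors $v$ of all stages in $A$. Call these points $x_k,y_k$ *modified*. With $\sigma_k=\sum_{j<k}\gamma_j\le1/4$, define
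$$\psi(x_k)=c+\sigma_k+r_k\langle s,v\rangle,\qquad\psi(y_k)=\psi(x_k)+G-R,$$
and put $\psi=\varphi$ on the rest of $D$. Let $\tilde\ell_y=\psi(y)+\langle y^*,\cdot-y\rangle$. Since $r_kN(v)\le1/100$, modified points satisfy
$$c-\tfrac1{100}\le\psi(x_k)\le\varphi(x_k),\qquad\psi(y_k)\ge\varphi(y_k), \tag{16}$$
$$\tilde\ell_{y_k}=c+\sigma_{k+1}+\langle s,\cdot-z\rangle+\langle n_k,\cdot\rangle. \tag{17}$$

The stages in $A$ contain only finitely many unmodified points, each different from its center. We can therefore choose $\delta\in(0,\rho/2)$ smaller than the lengths of their unmodified exceptional pairs, and smaller than the distance from each of these points to the set of modified points with the same center.

We claim that every step $(y,y')$ of a $\delta$-subdivision of $P$ in $D$ satisfies
$$\tilde\ell_y(y')\le\psi(y'). \tag{18}$$
Summing (18) shows that the left side of (2) is nonpositive, so the claim will complete Step 4.

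An exceptional step is a modified pair $(x_k,y_k)$, and (18) is then an equality. For the other steps, (18) follows from (13) and (16), unless $y$ is a modified $y_k$ or $y'$ is a modified $x_k$. In that situation let $\alpha\in A$ be the stage of this point and $z$ its center. Both ends of the step lie in $B_\rho(z)$. Call a point of $D\cap B_\rho(z)$ *foreign* if it differs from $z$ and belongs to no stage in $A$ with center $z$. Foreign points and $z$ are unmodified. By the choice of $\delta$, each end of the step is foreign, equal to $z$, or modified with center $z$.

*Case 1: $y$ is foreign and $y'=x_k$.* If $y$ comes from a stage later than $\alpha$, then (P2) and (14) give
$$\ell_y(x_k)\le N(x_k)/8\le N(z)/4+\tfrac38\le c-\tfrac18 .$$
If it comes from an earlier stage, then (15) and (P2) give
$$\ell_y(x_k)=\ell_y(z)+r_k\langle y^*,v\rangle\le c-\tfrac12+\tfrac1{100}.$$
In both cases (16) yields (18).

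*Case 2: $y=y_k$ and $y'$ is foreign.* By (17), $\tilde\ell_{y_k}(y')\le c+\frac38+\langle n_k,y'\rangle$. If $y'$ comes from a stage earlier than $\alpha$, the last term vanishes and (15) applies. If $y'\in D_\beta$ with $\beta>\alpha$, then
$$\varphi(y')\ge1+N(P_\beta y')\ge1+N(P_\alpha y')+\langle n_k,y'\rangle\ge N(z)+\tfrac78+\langle n_k,y'\rangle,$$
and (14) applies.

*Case 3: neither end is foreign.* Suppose first that $y$ is a modified $x_j$. Then $y'$ is another modified point of the form $x_k$, and $\tilde\ell_y(y')\le\langle p_j^*,y'\rangle=0\le\psi(y')$. It remains to treat $y=z$ and $y=y_j$.

If $z\notin D$, there is only one stage in $A$ with center $z$. It is of Type 2, and $y=y_j$. By (17), $\tilde\ell_{y_j}(x_k)$ equals $c+\sigma_{j+1}$ for $k>j$ and $c+\sigma_{j+1}-R$ for $k\le j$. In both cases it is at most $c+\sigma_k=\psi(x_k)$. For $k\ne j$ we also have $\tilde\ell_{y_j}(y_k)\le c+\frac14\le\psi(y_k)$.

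If $z\in D$, all stages in $A$ with center $z$ are of Type 3 and have the same $s$. Here $\tilde\ell_z=\ell_z$ and $\tilde\ell_{y_j}=\ell_z+\langle n_j,\cdot\rangle$. When $y=y_j$, the choice of $k_0$ gives $\langle n_j,y'\rangle\le0$. Moreover, $\ell_z$ equals $\psi$ at $z$ and at the modified points $x_k$ with center $z$, and it is smaller than $\psi$ at the corresponding $y_k$. This proves (18).

*Step 5: Conclusion.*

By Steps 2 and 4, $T$ is maximal cyclically submonotone on $X$. Its domain is dense, since each point outside $D$ is the center of a stage of Type 1 or 2. For $y\in D\cap B_1(0)$, properties (P1) and (P2) give
$$\langle y^*,0-y\rangle=\ell_y(0)-\varphi(y)\le-1,$$
so $0\notin\operatorname{edom}T$. Suppose that $T=\partial g$ for a proper lsc function $g$. Then $g\in\mathcal F(X)$ and $\partial g$ is ds-submonotone. Theorem A and Lemma 5 give $\operatorname{edom}T=X$, a contradiction. $\square$

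**Remark** The construction uses uncountably many orthogonal directions. We do not know whether the condition $\operatorname{edom}T=C$ in Theorem C (iii) is redundant in infinite dimensional separable spaces.

## References

[1] BIVAS, M., DANIILIDIS, A. & QUINCAMPOIX, M., Characterization of Filippov representable maps and Clarke subdifferentials, arXiv:2003.00436.

[2] CLARKE, F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[3] DANIILIDIS, A. & GEORGIEV, P., Approximate convexity and submonotonicity, *J. Math. Anal. Appl.* **291** (2004), 292-301.

[4] DANIILIDIS, A. & GEORGIEV, P., Cyclic hypomonotonicity, cyclic submonotonicity, and integration, *J. Optim. Theory Appl.* **122** (2004), 19-39.

[5] DANIILIDIS, A., GEORGIEV, P. & PENOT, J.-P., Integration of multivalued operators and cyclic submonotonicity, *Trans. Amer. Math. Soc.* **355** (2003), 177-195.

[6] DANIILIDIS, A., JULES, F. & LASSONDE, M., Subdifferential characterization of approximate convexity: the lower semicontinuous case, *Math. Program.* **116** (2009), 115-127.

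[7] DE PASCALE, L. & PEGON, P., The quasi-convex Rockafellar theorem, arXiv:2610.20542.

[8] GEORGIEV, P., Submonotone mappings in Banach spaces and applications, *Set-Valued Anal.* **5** (1997), 1-35.

[9] IVANOV, M., KONSTANTINOV, M. & ZLATEVA, N., Subdifferential determination of a primal lower regular function on a Banach space, *J. Convex Anal.* **33** (2026), 497-516.

[10] JANIN, R., Sur des multiapplications qui sont des gradients généralisés, *C. R. Acad. Sci. Paris* **294** (1982), 117-119.

[11] NGAI, H.V., LUC, D.T. & THÉRA, M., Approximate convex functions, *J. Nonlinear Convex Anal.* **1** (2000), 155-176.

[12] NGAI, H.V. & PENOT, J.-P., Approximately convex functions and approximately monotonic operators, *Nonlinear Anal.* **66** (2007), 547-564.

[13] ROCKAFELLAR, R.T., On the maximal monotonicity of subdifferential mappings, *Pacific J. Math.* **33** (1970), 209-216.

[14] ROMANO, G., ROSATI, L., MAROTTI DE SCIARRA, F. & BISEGNA, P., A potential theory for monotone multivalued operators, *Quart. Appl. Math.* **51** (1993), 613-631.

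[15] SPINGARN, J.E., Submonotone subdifferentials of Lipschitz functions, *Trans. Amer. Math. Soc.* **264** (1981), 77-89.

[16] TAYLOR, P.D., Subgradients of a convex function obtained from a directional derivative, *Pacific J. Math.* **44** (1973), 739-747.

[17] THIBAULT, L. & ZAGRODNY, D., Subdifferential determination of essentially directionally smooth functions in Banach space, *SIAM J. Optim.* **20** (2010), 2300-2326.

[18] ZAGRODNY, D., Approximate mean value theorem for upper subderivatives, *Nonlinear Anal.* **12** (1988), 1413-1428.
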